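\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\FF{\mathcal F}
\def\HH{\mathcal H}
\def\wh{\widehat}
\def\eop{\hfill$\Box$}

\begin{document}

\title{\Large\textbf{An Elementary Proof of the Convergence Rate\\ of Kernel Ordinary Differential Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ordinary differential equation (KODE) estimates the right-hand side of a dynamic system from a noisy trajectory. The main theorem of Dai and Li (2022) consists of an upper bound on the error of this estimator and a minimax lower bound. We prove both inequalities by elementary arguments. For the upper bound, which we strengthen, one summation by parts replaces the empirical process theory. For the lower bound, a change of time scale replaces the packing construction. We read the inverse Poincar\'e assumption of the theorem as the original proof uses it, with one constant for all functions, and we show that the upper bound is false if the constant may depend on the function. We also show that the stated rate is not, in general, the minimax rate over norm-bounded classes. For Sobolev classes of integer order and moderate dimension, we identify that minimax rate and show that KODE attains it.
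\end{abstract}

\noindent{\bf Key Words:} Integral matching; Inverse Poincar\'e inequality; Minimax rate; Ordinary differential equations; Reproducing kernel Hilbert space.

\section{Introduction}

\noindent
Ordinary differential equations (ODEs) describe how the variables of a biological or physical system drive one another. Consider a system of $p$ variables and its noisy measurements,
\begin{equation}\label{model}
x_j'(t)=F_j(x(t)),\qquad y_{ij}=x_j(t_i)+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,p,
\end{equation}
where $t\in[0,1]$ and the errors $\epsilon_{ij}\sim N(0,\sigma_j^2)$ are independent. Each unknown functional $F_j$ is a sum of a few main effects and pairwise interactions. The error of an estimate $G$ of $F_j$ is measured along the trajectory, by
\[
L_j(G)=\int_0^1\{G(x(t))-F_j(x(t))\}^2dt .
\]
\citet{DL} introduced the KODE estimator $\wh F_j$ for this problem. Their main result, Theorem 4, states that under the best choice of the tuning parameter, $L_j(\wh F_j)=O_p(r_n)$, where
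\[
r_n=\left(\frac{n}{\log n}\right)^{-\frac{2\beta_2}{2\beta_2+1}}+\frac{\log p}{n}+n^{-\frac{2\beta_1}{2\beta_1+1}},
\]
and $\beta_1,\beta_2$ are the orders of smoothness of the trajectories and the functionals. The theorem calls $r_n$ minimax optimal, and its proof makes this precise as the inequality
\begin{equation}\label{DLlower}
\inf_{\widetilde F_j}\ \sup_{F_j\in\HH}\ \P\{L_j(\widetilde F_j)\ge c\,r_n\}\ge 1/2,
\end{equation}
where $\HH$ is the whole model space. The proof combines Taylor expansions, Talagrand's inequality, symmetrization and contraction, eigenvalue asymptotics for tensor product kernels, and the inequalities of \citet{KY} and \citet{YZ}. The lower bound uses two packings and Fano's lemma. We know of no other proof.

Two groups of earlier works are close to ours. The first studies finite or truncated bases. \citet{DK} proved $\sqrt n$-consistency of integral matching for twice differentiable basis functions by inverting a Gram matrix, and \citet{CSW} used integral matching for selection in additive ODEs. \citet{DDP} bounded the error along the trajectory for an $\ell_1$-penalized estimator based on finite differences. The second group studies nonparametric rates. \citet{PPB} treated monotone scalar trajectories, and \citet{SS} and \citet{Sch} gave lower and upper bounds for H\"older vector fields. For one variable and smoothness $\beta$, these works lead to the rate $n^{-2\beta/(2\beta+3)}$ of derivative estimation \citep{Stone}, which is slower than the first term of $r_n$. None of them treats KODE.

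In this article, we give short proofs of the upper bound and of \eqref{DLlower}. They rest on three observations. First, the fitted curve is an integral, so summation by parts bounds the noise term for all candidate functions at once. Second, a function that satisfies an inverse Poincar\'e inequality stays large on an interval of fixed length, and is therefore controlled by its own integral. Third, multiplying a vector field by a constant changes the speed of the trajectory but not its path, and a short path is hidden by the noise.

We also determine how far the theorem can be taken. Its inverse Poincar\'e assumption has two readings. Under the reading used in the original proof, the upper bound is true, but the model is necessarily finite-dimensional, which reconciles $r_n$ with the slower rate above. Under the other reading, the upper bound is false. Under both, the optimality claim fails in general if the supremum in \eqref{DLlower} is restricted to a norm-bounded class, and we give a corrected statement.

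Section \ref{sec:kode} defines the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses them. The proofs are in the Appendix, where Section \ref{sec:main} alone contains the whole proof of the main theorem.

\section{Kernel Ordinary Differential Equations}\label{sec:kode}

\subsection{Model and notation}

\noindent
After rescaling, each $x_k$ takes values in $[0,1]$. For functions on $[0,1]$, let $\|\cdot\|$ be the $L_2$-norm and $W^\beta$ the $L_2$-Sobolev space of order $\beta$. Write $\langle f,g\rangle_n=n^{-1}\sum_if(t_i)g(t_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$. We use the same notation for vectors such as $\epsilon_j=(\epsilon_{1j},\ldots,\epsilon_{nj})$.

The trajectories $x_k$ lie in a reproducing kernel Hilbert space (RKHS) $\FF$ embedded in $W^{\beta_1}$, with $\beta_1>1/2$. Each $\HH_k\neq\{0\}$ is an RKHS of mean-zero functions of the $k$th variable, embedded in $W^{\beta_2}$, with $\beta_2>1$. The functionals lie in
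\[
\HH=\{1\}\oplus\sum_{k}\HH_k\oplus\sum_{k<l}(\HH_k\otimes\HH_l).
\]
For $G\in\HH$, let $J(G)$ be the sum of the $\HH$-norms of its main effects and interactions. \citet{DL} count each pair twice, which affects only constants.

The system and $p$ may change with $n$. The norms of the embeddings stay bounded, and the $\sigma_k$ stay away from $0$ and $\infty$. The constants $c,C>0$ do not depend on $n$, $p$ or $j$. \citet{DL} leave the design unspecified. For the upper bounds we suppose that, for some $c_0\in(0,1]$,
\begin{equation}\label{design}
\text{every interval $I\subset[0,1]$ with $|I|\ge n^{-1/2}$ contains at least $c_0n|I|$ of the $t_i$.}
\end{equation}
Evenly spaced points satisfy \eqref{design} for large $n$. By the Chernoff bound, so do independent draws from a density bounded below, with probability tending to one, and in that case we condition on the design.

\subsection{Two-step estimation}

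\noindent
The first step smooths each coordinate,
\begin{equation}\label{step1}
\wh x_k=\arg\min_{f\in\FF}\ \|y_k-f\|_n^2+\lambda\|f\|_\FF^2,\qquad \lambda=n^{-\frac{2\beta_1}{2\beta_1+1}}.
\end{equation}
We truncate $\wh x_k$ to $[0,1]$, so that $G(\wh x)$ is defined. This can only reduce its error. The second step takes $(\wh\theta_j,\wh F_j)$ to be a minimizer, over $\theta\in\R$ and $G\in\HH$, of
\begin{equation}\label{kode}
\frac1n\sum_{i=1}^n\left\{y_{ij}-\theta-\int_0^{t_i}G(\wh x(t))dt\right\}^2+\tau J(G).
\end{equation}
A minimizer exists. For $\tau=0$ the problem is a projection in $\R^n$. For $\tau>0$ the criterion is convex, continuous and coercive once $\theta$ and the constant term of $G$ are profiled out.

\section{Theoretical Properties}\label{sec:theory}

\noindent
We start from the two assumptions of \citet{DL}, with their constants made explicit.

\begin{assumption}\label{a1}
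For a constant $R$ and every $k$, the functional $F_k$ has at most $R$ nonzero components, $\|F_k\|_\HH\le R$, and $\|x_k\|_\FF\le R$.
\end{assumption}

\begin{assumption}\label{a2}
For a constant $B$, every $G\in\HH$ and every $k$, we have $|\partial G(z)/\partial z_k|\le B\|G\circ x\|$ for almost every $z\in[0,1]^p$. Equivalently,
\begin{equation}\label{lip}
|G(z)-G(z')|\le B\,\|G\circ x\|\sum_{k=1}^p|z_k-z_k'|,\qquad z,z'\in[0,1]^p .
\end{equation}
\end{assumption}

\noindent
The norm bounds in Assumption \ref{a1} are automatic for a fixed system, and are implicit in the original $O_p$ statements when the system varies. They give a constant $M$ with $J(F_k)\le M$ and $\sup|F_k|\le M$ for all $k$.

\citet{DL} word Assumption \ref{a2} with an integrable random $B$ and an unspecified $L_2$-norm, and their wording would let $B$ depend on $G$. Their proof, in the bound on $\Delta_3$, applies it to the random function $\wh F_j-F_j$ with a single constant and with the norm along the trajectory. Our statement records that use. A random $B$ with bounded mean adds no generality, since one can take expectations. The assumption holds, for example, for a fixed bilinear system whose functions $1,x_k,x_kx_l$ $(k<l)$ are linearly independent.

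\begin{theorem}[Estimation of the functional]\label{thm:main}
\

\noindent(a) Under Assumptions \ref{a1} and \ref{a2}, uniformly over $0\le\tau\le\lambda$ and all minimizers of \eqref{kode},
\[
\sup_{0\le t\le1}\{\wh F_j(x(t))-F_j(x(t))\}^2=O_p\left(n^{-\frac{2\beta_1}{2\beta_1+1}}\right).
\]
In particular, $\inf_{\tau\ge0}L_j(\wh F_j)=O_p(r_n)$.

\noindent(b) For every $n$, $p$ and $r>0$,
\[
\inf_{\widetilde F_j}\ \sup_{F_j\in\HH}\ \P\{L_j(\widetilde F_j)\ge r\}=1,
\]
where the infimum is over all estimators and the supremum is over all systems \eqref{model} with functionals in $\HH$. Systems in which $F_j$ has exactly one nonconstant component suffice. In particular, \eqref{DLlower} holds.
\end{theorem}

\noindent
This contains both inequalities in Theorem 4 of \citet{DL}. We add three remarks.

First, part (a) places no restriction on $p$, and $F_j$ may be constant. The first two terms of $r_n$ are absent because Assumption \ref{a2} is strong. By Lemma \ref{lem:dim}, it forces $\dim\HH<\infty$ and $p\le1+4B^2$. For a fixed system, the bound $O_p(r_n)$ also holds if the norm in Assumption \ref{a2} is that of $L_2([0,1]^p)$; see the end of Section \ref{sec:upper}.

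Second, the loss in \eqref{kode} controls only the integral of the error. Step 2 of the original proof bounds the empirical norm of this integral from below by a lemma that concerns the empirical norm of the error itself. Our Step 1 supplies the comparison needed there.

Third, part (b) holds for every $r$ because the supremum in \eqref{DLlower} is unrestricted, so \eqref{DLlower} does not single out $r_n$. Over the systems that satisfy both assumptions with fixed $R$ and $B$, the rate $r_n$ is not optimal in general. Indeed, part (a) is uniform over that class, and its rate is $o(r_n)$ when $\beta_1\ge\beta_2$.

Next, we show that $B$ cannot be allowed to depend on the function.

\begin{theorem}[Necessity of a uniform constant]\label{thm:counter}
Let $p=1$ and $\FF=\HH=W^2$, so that $r_n\asymp(\log n/n)^{4/5}$. Let $\wh x$, and the minimizer of \eqref{kode} at $\tau=0$, be chosen from the data by any rules. There is a fixed system with nonconstant $F_1$ for which Assumption \ref{a1} holds, every $G\in\HH$ satisfies \eqref{lip} with a finite $B=B(G)$, and
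\[
\P\left\{\inf_{\tau\ge0}L_1(\wh F_1)\ge c\,n^{-3/4}\right\}\to1 .
\]
\end{theorem}

Finally, we drop Assumption \ref{a2}. The spaces may then be infinite-dimensional and $p$ may far exceed $n$, and KODE is minimax optimal at a different rate.

\begin{theorem}[Optimal estimation over bounded classes]\label{thm:correct}
Let $\FF=W^{\beta_2+1}$ and $\beta_1=\beta_2+1$.

\noindent(a) Suppose $\beta_2\ge2$ is an integer, $\log p\le n$, and Assumption \ref{a1} holds. If $\tau=C_0(\lambda+n^{-1}\log p)$ with $C_0$ a large enough constant, then
\[
L_j(\wh F_j)=O_p\left\{n^{-\frac{2\beta_2}{2\beta_2+3}}+\left(\frac{\log p}{n}\right)^{\frac{\beta_2}{\beta_2+1}}\right\},
\]
uniformly over the systems that satisfy Assumption \ref{a1}.

\noindent(b) Suppose $\beta_2>1$, $\{1\}\oplus\HH_j=W^{\beta_2}$ with equivalent norms, and $R$ is large enough. With the supremum over the systems that satisfy Assumption \ref{a1},
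\[
\inf_{\widetilde F_j}\ \sup\ \P\left\{L_j(\widetilde F_j)\ge c\,n^{-\frac{2\beta_2}{2\beta_2+3}}\right\}\to1 .
\]
\end{theorem}

\noindent
The two rates agree whenever $\log p\le n^{1/(2\beta_2+3)}$.

\section{Conclusion and Discussion}\label{sec:disc}

\noindent
We have proved the two inequalities in the main theorem of \citet{DL} without empirical process theory. The integral in the loss explains both why the proof is short and where the theorem stops. It averages the noise, so that a second moment bound suffices. It must also be inverted, which costs nothing under Assumption \ref{a2} and costs one derivative without it. We have not determined whether the $\log p$ term in Theorem \ref{thm:correct}(a) is sharp, and we have not examined the selection and inference results of \citet{DL}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

\noindent
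Section \ref{sec:upper} proves part (a), and Section \ref{sec:lower} proves part (b). Section \ref{sec:aux} contains the bound on $p$ and the classical rate of the smoothing step.

\subsubsection{Upper bound}\label{sec:upper}

\noindent
Write $D=\wh F_j-F_j$ and $h=D\circ x$, and define
\[
u(t)=\wh\theta_j-x_j(0)+\int_0^th,\qquad
\wh u(t)=\wh\theta_j-x_j(0)+\int_0^tD\circ\wh x,\qquad
e(t)=\int_0^t(F_j\circ x-F_j\circ\wh x).
\]
The residual in \eqref{kode} is $\epsilon_j+e$ at $(x_j(0),F_j)$, and $\epsilon_j+e-\wh u$ at $(\wh\theta_j,\wh F_j)$. Comparing the two values of the criterion gives the usual basic inequality \citep{vdG},
\begin{equation}\label{basic}
\|\wh u\|_n^2+\tau J(\wh F_j)\le2\langle\epsilon_j+e,\wh u\rangle_n+\tau J(F_j).
\end{equation}
Let $\Delta=\sum_k\|\wh x_k-x_k\|$. Since $p\le1+4B^2$ by Lemma \ref{lem:dim}, Lemma \ref{lem:spline} gives $\Delta=O_p(\sqrt\lambda)$. By \eqref{lip},
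\begin{equation}\label{eiv}
\|e\|_\infty\le BM\Delta,\qquad \|\wh u-u\|_\infty\le\|\wh u'-h\|\le B\Delta\|h\|_\infty .
\end{equation}

\medskip\noindent
\textbf{Step 1: The integral controls the error.}
Since $|x_k'|\le M$, \eqref{lip} shows that $h$ has Lipschitz constant at most $BpM\|h\|_\infty$. Fix a constant $\ell\in(0,1]$ with $BpM\ell\le1/2$, and take an interval of length $\ell$ that contains a maximum point of $|h|$. On this interval $u$ is monotone, with $|u'|\ge\|h\|_\infty/2$. Moving from the midpoint in the direction in which $|u|$ increases, we find $|u|\ge\ell\|h\|_\infty/12$ on one of the outer thirds. By \eqref{design}, for large $n$,
\begin{equation}\label{inverse}
\|u\|_n\ge2\gamma\|h\|_\infty,\qquad\text{where }\gamma=\frac{\ell}{24}\left(\frac{c_0\ell}{3}\right)^{1/2}\le1 .
\end{equation}
The event $B\Delta\le\gamma$ has probability tending to one. On it, \eqref{eiv} and \eqref{inverse} give
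\begin{equation}\label{compare}
\gamma\|h\|_\infty\le\|\wh u\|_n,\qquad \|\wh u'\|\le2\|h\|_\infty\le2\|\wh u\|_n/\gamma .
\end{equation}

\medskip\noindent
\textbf{Step 2: Summation by parts.}
Let $S(t)=n^{-1}\sum_i\epsilon_{ij}1\{t\le t_i\}$ and $w=|S(0)|+\|S\|$. Since $\E S(t)^2\le\sigma_j^2/n$, we have $w=O_p(n^{-1/2})$. For every $v\in W^1$, substituting $v(t_i)=v(0)+\int_0^{t_i}v'$ gives
\begin{equation}\label{parts}
\langle\epsilon_j,v\rangle_n=v(0)S(0)+\int_0^1v'S\ \le\ w\,(\|v\|_n+\|v'\|),
\end{equation}
because $|v(0)|\le\|v\|_n+\|v'\|$. This holds for all $v$ simultaneously, so it applies to $v=\wh u$.

\medskip\noindent
\textbf{Step 3: Conclusion.}
Insert \eqref{eiv}, \eqref{compare} and \eqref{parts} into \eqref{basic} to get
\[
\|\wh u\|_n^2\le(6w/\gamma+2BM\Delta)\|\wh u\|_n+\tau M .
\]
For all $\tau\le\lambda$, it follows that
\[
\gamma\|h\|_\infty\le\|\wh u\|_n\le6w/\gamma+2BM\Delta+\sqrt{\lambda M}=O_p(\sqrt\lambda).
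\]
This proves part (a). \eop

\medskip
For the first remark after the theorem, fix the system, put the norm of $L_2([0,1]^p)$ in \eqref{lip}, and take $\tau=\lambda$. The functions $G\circ x$ are Lipschitz and, by Lemma \ref{lem:dim}, form a finite-dimensional space. So $h$ has Lipschitz constant at most $C\|h\|_\infty$, and \eqref{inverse} holds again. Applying \eqref{lip} to $D$ minus its constant term gives $\|\wh u'-h\|\le C\Delta J(D)$. Hence $\|h\|_\infty+\|\wh u'\|\le C\{\|\wh u\|_n+\Delta J(D)\}$, and \eqref{basic} and \eqref{parts} give
\[
\|\wh u\|_n^2+\lambda J(D)\le C(w+\Delta)\|\wh u\|_n+Cw\Delta J(D)+2\lambda M .
\]
As $w\Delta=o_p(\lambda)$, we obtain $\|\wh u\|_n=O_p(\sqrt\lambda)$ and $J(D)=O_p(1)$, and so $\|h\|_\infty=O_p(\sqrt\lambda)$.

\subsubsection{Lower bound}\label{sec:lower}

\noindent
Keep every coordinate but the $j$th at rest at $0$, and regard an estimator as a function of $z_j$. Let $\P$ and $\Q$ be the laws of the data under two trajectories $x_j$ that differ by at most $\rho$. The Gaussian likelihood ratio has second moment at most $\exp(n\rho^2/\sigma_j^2)$ under $\Q$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
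\begin{equation}\label{change}
\P(A)^2\le\exp(n\rho^2/\sigma_j^2)\,\Q(A).
\end{equation}

A nonzero element of $\HH_j$ takes different values at some points $a<b$ with $b-a\le\sigma_j/\sqrt n$. Subtract its value at $b$, change the sign if needed, and move $b$ to the first zero after $a$. This gives $g\in\{1\}\oplus\HH_j$ with $g>0$ on $[a,b)$ and $g(b)=0$. Separation of variables yields a solution $\phi:[0,\infty)\to[a,b]$ of $\phi'=g(\phi)$ with $\phi(0)=a$, which we keep at $b$ if it arrives there.

Fix $N$ and $\omega\ge1$. For $\nu=1,\ldots,N$, take the system $F_j=\nu\omega g$, $x_j(t)=\phi(\nu\omega t)$, with law $\P_\nu$. Under this system,
\[
L_j(\widetilde F_j)=\frac1{\nu\omega}\int_0^{\nu\omega}\{\widetilde F_j(\phi(s))-\nu\omega\phi'(s)\}^2ds\ \ge\ \frac1{N\omega}\|\widetilde F_j\circ\phi-\nu\omega\phi'\|^2 .
\]
Let $A_\nu$ be the event that this loss is less than $r$. If two of these events occur together, the triangle inequality gives $\omega\|\phi'\|<2\sqrt{N\omega r}$. Since $\|\phi'\|>0$, the events are disjoint for large $\omega$. If $\Q$ is the law under $x_j\equiv a$, then $\Q(A_\nu)\le1/N$ for some $\nu$, and \eqref{change} gives $\P_\nu(A_\nu)^2\le\exp(1)/N$. Letting $N\to\infty$ proves part (b). \eop

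\subsubsection{Auxiliary lemmas for Theorem \ref{thm:main}}\label{sec:aux}

\begin{lemma}\label{lem:dim}
Under Assumption \ref{a2}, $p\le1+4B^2$ and $\dim\HH<\infty$. The same is true if $\|G\circ x\|$ in \eqref{lip} is replaced by the $L_2$-norm of any probability measure on $[0,1]^p$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:dim}}:
Choose $g_k\in\HH_k$ with $\max g_k-\min g_k=1$. As $g_k$ has mean zero, $|g_k|\le1$. Let $G(z)=g_1(z_1)\sum_{l\ge2}\pm g_l(z_l)$. Averaging over the signs shows that some choice has squared $L_2$-norm at most $p-1$. The sum over $l$ ranges over an interval of length $p-1$, so its absolute value is at least $(p-1)/2$ somewhere. There, moving $z_1$ from a minimum to a maximum of $g_1$ changes $G$ by at least $(p-1)/2$. By \eqref{lip}, $(p-1)/2\le B\sqrt{p-1}$.

By \eqref{lip} and the Arzel\`a--Ascoli theorem, the unit ball of $\HH$ in the supremum norm is totally bounded. Hence $\dim\HH<\infty$. \eop

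\medskip
The next lemma is the classical smoothing spline bound \citep{Cox,vdG}, which \citet{DL} quote. We include a proof to cover a general $\FF$ and the design \eqref{design}. The eigenvalue estimate follows \citet{BS}. Write $\|f\|_\lambda^2=\|f\|_n^2+\lambda\|f\|_\FF^2$ and $Z_k=\sup\{\langle\epsilon_k,f\rangle_n:\|f\|_\lambda\le1\}$.

\begin{lemma}\label{lem:spline}
Suppose $\|x_k\|_\FF\le R$. For large $n$, (i) $\|f\|\le C\|f\|_\lambda$ for all $f\in\FF$; (ii) $\E Z_k^2\le C\lambda$; and (iii) $\|\wh x_k-x_k\|\le C(Z_k+\sqrt\lambda)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:spline}}:
Let $\beta=\beta_1$ and $d=\lceil\beta\rceil$. For an interval $I$, let $q_I$ be the $L_2(I)$-projection of $f$ onto the polynomials of degree less than $d$. The Bramble--Hilbert inequality, valid also for fractional orders \citep{DS}, and the Sobolev embedding give
\begin{equation}\label{BH}
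\sup_I|f-q_I|^2\le C|I|^{2\beta-1}|f|_{\beta,I}^2 .
\end{equation}
Here $|f|_{\beta,I}$ is the Sobolev seminorm on $I$, and $\sum_I|f|^2_{\beta,I}\le C\|f\|_\FF^2$ for disjoint intervals.

For (i), cut $[0,1]$ into $m=\lceil\lambda^{-1/(2\beta)}\rceil$ equal cells, and cut each cell $I$ into $2d$ equal parts. Since $m=o(\sqrt n)$, \eqref{design} shows that each part contains a design point at which $f^2\le Cmn^{-1}\sum_{t_i\in I}f(t_i)^2$. Take one from every second part. Lagrange interpolation of $q_I$ at these $d$ separated points, together with \eqref{BH}, gives
\[
\sup_If^2\le Cmn^{-1}\sum_{t_i\in I}f(t_i)^2+Cm^{1-2\beta}|f|^2_{\beta,I}.
\]
Divide by $m$ and sum over the cells.

For (ii), let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the quadratic form $\|\cdot\|_n^2$ on $\FF$. Diagonalizing gives $\E Z_k^2=n^{-1}\sigma_k^2\sum_\nu\mu_\nu/(\mu_\nu+\lambda)$. For any $m\ge1$, cut $[0,1]$ at the points $l/m$ and at the $l/m$-quantiles of the design. Each of the at most $2m$ open intervals has length at most $1/m$ and contains at most $n/m$ design points. Require that $f$ vanish at their endpoints and that every $q_I=0$. Under these at most $Cm$ linear conditions, \eqref{BH} gives $\|f\|_n^2\le Cm^{-2\beta}\|f\|_\FF^2$. The min-max principle yields $\mu_\nu\le C\nu^{-2\beta}$, and so $\E Z_k^2\le Cn^{-1}\lambda^{-1/(2\beta)}=C\lambda$.

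For (iii), let $f$ be the error of \eqref{step1} before truncation. The normal equation gives $\|f\|_\lambda^2=\langle\epsilon_k,f\rangle_n-\lambda\langle x_k,f\rangle_\FF\le(Z_k+R\sqrt\lambda)\|f\|_\lambda$. Now apply (i). \eop

\subsection{Proof of Theorem \ref{thm:counter}}

\subsubsection{Main proof}\label{sec:bumps}

\noindent
We first build a family of scalar systems, which also serves for Theorem \ref{thm:correct}. Bump perturbations, and the device of reading a vector field off a monotone trajectory, both appear in \citet{SS}.

Fix a nonzero smooth $\psi$ with compact support in $(0,1)$ and $|\psi'|\le1/2$. Take intervals $I_\nu=[s_\nu,s_\nu+\ell_\nu]\subset[0,1]$ with disjoint interiors, and amplitudes $a_\nu\in(0,1]$ that tend to zero if there are infinitely many. For bits $\xi_\nu\in\{0,1\}$, let
\[
x^\xi(t)=t+\sum_\nu\xi_\nu a_\nu\ell_\nu\,\psi\left(\frac{t-s_\nu}{\ell_\nu}\right),\qquad
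F^\xi=(x^\xi)'\circ(x^\xi)^{-1}=1+\sum_\nu\xi_\nu f_\nu ,
\]
where $f_\nu(z)=a_\nu\,\psi'\circ(\mathrm{id}+a_\nu\psi)^{-1}((z-s_\nu)/\ell_\nu)$ is supported in $I_\nu$. The last identity holds because $x^\xi$ maps each $I_\nu$ onto itself. Thus $(x^\xi)'=F^\xi(x^\xi)$ and $1/2\le F^\xi\le3/2$, and for every integer $r\ge0$,
\begin{equation}\label{bump}
\|f_\nu^{(r)}\|_\infty\le C_ra_\nu\ell_\nu^{-r},\qquad \|f_\nu\|^2\ge a_\nu^2\ell_\nu\|\psi'\|^2/2 .
\end{equation}
Every $G\in L_2$ provides a guess of each bit, $\wh\xi_\nu(G)=1\{\int(G-1)f_\nu>\|f_\nu\|^2/2\}$. Lemma \ref{lem:list} shows that a family of estimators cannot be accurate if it produces few strings of guesses.

Now take $I_\nu=[1/(\nu+1),1/\nu]$ and $a_\nu=\ell_\nu^2$ for $\nu\ge1$. By \eqref{bump}, $F^\xi$ and $x^\xi$ are bounded in $W^2$. Each $G\in W^2$ is Lipschitz, and $\|G\circ x^\xi\|>0$ unless $G=0$. So \eqref{lip} holds with a finite $B(G)$. Let $m=\lceil n^{1/12}\rceil$ and $\Lambda=\{m+1,\ldots,2m\}$. Then
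\begin{equation}\label{sizes}
n\max_\Lambda a_\nu^2\ell_\nu^2\le nm^{-12}\le1,\qquad m\min_\Lambda a_\nu^2\ell_\nu\ge c\,n^{-3/4}.
\end{equation}

We next count the strings $(\wh\xi_\nu(\wh F_1))_{\nu\in\Lambda}$ as $\tau$ varies, with the data fixed. Write $G=b+g$ with $g\in\HH_1$. Minimizing \eqref{kode} over $(\theta,b)$ makes $b$ an affine function of $g$. It leaves a criterion $\|v-Tg\|_n^2+\tau\|g\|_\HH$, where the vector $v$ and the bounded linear map $T:\HH_1\to\R^n$ do not depend on $\tau$. For $\tau>0$, a minimizer $g\ne0$ satisfies
\[
(T^*T+\eta)g=T^*v,\qquad \eta=\tau/(2\|g\|_\HH)>0 .
\]
Since $T$ has rank at most $n$, each guess is determined by the sign of a function $\alpha_0+\sum_{i\le n}\alpha_i/(\mu_i+\eta)$, with $\mu_i\ge0$. On $\eta>0$, such a function vanishes identically or has at most $n$ zeros. The $m$ guesses therefore form at most $2nm+1$ strings. The cases $g=0$ and $\tau=0$ add at most two more.

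Apply Lemma \ref{lem:list} with $N=2nm+3$. By \eqref{sizes}, the bound it gives is summable in $n$. Hence, for almost every $\xi$, the probabilities $\P_\xi\{\inf_\tau L_1(\wh F_1)<c\,n^{-3/4}\}$ are summable, and so tend to zero. Any such $\xi\ne0$ gives the required system. \eop

\subsubsection{Auxiliary lemma for Theorem \ref{thm:counter}}

\noindent
The following is a version of Assouad's hypercube argument \citep[see][]{Tsy} for a list of estimators. Let $\P_\xi$ be the law of the data when $(F_j,x_j)=(F^\xi,x^\xi)$ and the other coordinates rest at $0$. Let $\E_\xi$ denote the average over independent fair bits.

\begin{lemma}\label{lem:list}
Let $\Lambda$ be a set of $m$ indices. Let $\mathcal G\subset L_2$ be a data-dependent family that produces at most $N$ strings $(\wh\xi_\nu(G))_{\nu\in\Lambda}$. Let $A_\xi$ be the event that some $G\in\mathcal G$ has $L_j(G)<m\|\psi'\|^2\min_\Lambda a_\nu^2\ell_\nu/48$. Then
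\[
\{\E_\xi\P_\xi(A_\xi)\}^2\le N\exp\left(n\sigma_j^{-2}\max_\Lambda a_\nu^2\ell_\nu^2-m/8\right).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:list}}:
The substitution $z=x^\xi(t)$ gives $L_j(G)\ge\frac23\|G-F^\xi\|^2$. If $\wh\xi_\nu(G)\ne\xi_\nu$, then $|\int(G-F^\xi)f_\nu|\ge\|f_\nu\|^2/2$, and so $\int_{I_\nu}(G-F^\xi)^2\ge\|f_\nu\|^2/4$. By \eqref{bump}, on $A_\xi$ some listed string has fewer than $m/4$ errors.

Let $\Q_\xi$ be the law of the data with the bits in $\Lambda$ set to zero. Under $\E_\xi\Q_\xi$, the list is independent of those bits. Hoeffding's inequality and a union bound give $\E_\xi\Q_\xi(A_\xi)\le N\exp(-m/8)$. The claim follows from \eqref{change}, with $\rho=\max_\Lambda a_\nu\ell_\nu$, and Jensen's inequality. \eop

\subsection{Proof of Theorem \ref{thm:correct}}

\noindent
Write $\beta=\beta_2$. Both parts use the Sobolev interpolation inequality $\|f\|_{W^s}\le C\|f\|^{1-s/r}\|f\|_{W^r}^{s/r}$, for $0<s<r$.

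\subsubsection{Upper bound}

\noindent
Keep the notation of Section \ref{sec:upper}, and let $\delta^2=\lambda+n^{-1}\log p\le2$. Each $Z_k$ is an $n^{-1/2}$-Lipschitz function of $\epsilon_k$. Gaussian concentration gives $\P(Z_k>\E Z_k+2\sigma_k\delta)\le\exp(-2n\delta^2)$. By Lemma \ref{lem:spline} and a union bound, with probability tending to one,
\[
Z_j+\max_k\|\wh x_k-x_k\|+\|S\|\le C\delta .
\]
On this event, Lemma \ref{lem:comp}(i) gives $\|e\|_\infty\le C\delta$ and $\|\wh u-u\|_\infty\le\|\wh u'-u'\|\le C\delta J(D)$. By Lemma \ref{lem:comp}(ii), $u$ lies within $CJ(D)$ of an affine function in $W^{\beta+1}$. By \eqref{design}, the norm of an affine function is at most $C$ times its empirical norm. Hence
\begin{equation}\label{smooth}
\|u\|_\FF\le C\{\|u\|_n+J(D)\},\qquad \|u\|_\lambda\le C\{\|\wh u\|_n+\delta J(D)\}.
\end{equation}
The identity in \eqref{parts}, applied to $\wh u-u$, gives $\langle\epsilon_j,\wh u\rangle_n\le Z_j\|u\|_\lambda+\|S\|\,\|\wh u'-u'\|$. Since $J(\wh F_j)\ge J(D)-M$, \eqref{basic} becomes
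\[
\|\wh u\|_n^2+\tau J(D)\le C_1\delta\|\wh u\|_n+C_1\delta^2J(D)+2\tau M,
\]
where $C_1$ does not depend on $\tau$. If $C_0\ge2C_1$, this forces $\|\wh u\|_n\le C\delta$ and $J(D)\le C$. By \eqref{smooth} and Lemma \ref{lem:spline}(i), $\|u\|\le C\delta$ and $\|u\|_{W^{\beta+1}}\le C$. Interpolation gives $L_j(\wh F_j)=\|u'\|^2\le C\delta^{2\beta/(\beta+1)}$. As $\lambda=n^{-(2\beta+2)/(2\beta+3)}$, this is part (a). \eop

\subsubsection{Lower bound}

\noindent
In the family of Section \ref{sec:bumps}, take $m=\lceil n^{1/(2\beta+3)}\rceil$ intervals of length $1/m$, and $a_\nu=\min(1,\sigma_j/4)\,m^{-\beta}$. For every integer $r\ge0$, we have $\|F^\xi-1\|_{W^r}\le C_rm^{r-\beta}$ and $\|x^\xi-\mathrm{id}\|_{W^r}\le C_rm^{r-\beta-1}$. By interpolation, Assumption \ref{a1} holds with a fixed $R$. Moreover, $n\sigma_j^{-2}a_\nu^2\ell_\nu^2\le m/16$. An estimate outside $L_2$ has infinite loss, so Lemma \ref{lem:list} with $N=1$ gives
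\[
\E_\xi\P_\xi\{L_j(\widetilde F_j)<c\,m^{-2\beta}\}\le\exp(-m/32)
\]
for every estimator. This proves part (b). \eop

\subsubsection{Auxiliary lemma for Theorem \ref{thm:correct}}

\noindent
For functions of one variable, bounds like (ii) below are known from the theory of composition operators \citep{Bou}.

\begin{lemma}\label{lem:comp}
Under the conditions of Theorem \ref{thm:correct}(a), every $G\in\HH$ satisfies (i) $\|G\circ\wh x-G\circ x\|\le CJ(G)\max_k\|\wh x_k-x_k\|$, and (ii) $\|(G\circ x)'\|_{W^{\beta-1}}\le CJ(G)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:comp}}:
It suffices to treat one component $g(z_k,z_l)$ of norm one in $W^\beta\otimes W^\beta$, which includes the main effects. By density we may take $g$ smooth. The Sobolev embedding in each variable gives $|\partial_1^a\partial_2^bg|\le C$ for $a,b<\beta$. Since $\beta\ge2$, this proves (i).

The derivatives of $x_k$ and $x_l$ up to order $\beta$ are bounded. So in the derivatives of $g(x_k,x_l)$ up to order $\beta$, all terms are bounded except $\partial_1^\beta g(x_k,x_l)(x_k')^\beta$ and its mirror image. Let $\Gamma(z)=\sup_{z'}|\partial_1^\beta g(z,z')|$. The embedding in the second variable gives $\|\Gamma\|\le C$. By the change of variables formula with multiplicities,
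\[
\int_0^1\Gamma(x_k)^2|x_k'|^{2\beta}dt\le C\int_0^1\Gamma(x_k)^2|x_k'|^2dt=C\int_0^1\Gamma(z)^2\sum_{t:\,x_k(t)=z}|x_k'(t)|\,dz .
\]
By Rolle's theorem, $x_k'$ vanishes between any two points of a level set. Every finite partial sum of the inner sum is therefore at most $\|x_k'\|_\infty+\int|x_k''|\le C$. This proves (ii). \eop

\end{document}
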